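# Pledging in Generalised Reachability Games: Tight Bounds in the Number of Large Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generalised reachability game, Eve has to visit every member of a family of target sets. In the promise variant of Bose, Hausmann, Paul, Schewe and Zhanabekova, she pledges a largest subfamily before the play starts and must then visit all of it. They showed that an optimal pledge can be computed in polynomial time if all targets are singletons. They also showed that the ordinary game can be solved in polynomial time if only logarithmically many targets are not singletons. We prove that these two results do not combine unless P = NP, and we determine how far the first one extends.

Let $N$ be the size of the game and $k$ the number of non-singleton targets. The promise problem is NP-complete for $k\le\log N$. It can be solved in time $2^{(1+o(1))\binom{k}{\lfloor k/2\rfloor}}N^{O(1)}$, and the base $2$ is optimal under the Strong Exponential Time Hypothesis. Under the Exponential Time Hypothesis (ETH), a doubly exponential dependence on $k$ is needed even for targets of size at most three, whereas targets of size at most two admit time $5^kN^{O(1)}$. Under ETH, the number of non-singleton targets that polynomial time can accommodate is of order $\log N$ for size two, of order $\log\log N$ for every fixed size bound of at least three, and $\log\log N+\frac12\log\log\log N+O(1)$ without a size bound.

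## 1 Introduction

Games on graphs model a controller, Eve, that operates in a hostile environment, Adam. A *generalised reachability* objective gives Eve several tasks, each of which is to visit some vertex of a target set. Deciding whether she can complete all of them is PSPACE-complete, but it takes polynomial time if every target is a single vertex [6].

Bose, Hausmann, Paul, Schewe and Zhanabekova [1] extended this tractable case in two directions. First, they admitted $k$ *large* targets, that is, targets with at least two vertices, next to any number of singletons. The cost is a factor of $2^k$, so logarithmically many large targets are harmless. Second, they considered specifications that cannot be met in full. In their problem $\mathsf{MaxGenReachPromise}$, Eve announces as many targets as she can and must then visit all of them, whatever Adam does. For singleton targets, they solve this problem in polynomial time.

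Both algorithms order the singleton targets by their attractors and work backwards along this order. One might therefore expect a common generalisation that optimises the pledge at a cost of $2^{O(k)}$. Eve has, after all, only $2^k$ ways of choosing which large targets to pledge.

Under standard assumptions, no such generalisation exists. The difficulty lies in the singletons. Each pledged singleton forces the play through a particular vertex, and this affects which *combinations* of large targets Eve can complete. The number of possible effects is doubly exponential in $k$, and we show that an algorithm cannot avoid paying for them.

**Our Contributions.** Let $N$ be the size of the game, and put
$$\beta(k)=\binom{k}{\lfloor k/2\rfloor},\qquad \theta(N)=\log\log N+\tfrac12\log\log\log N .$$
Logarithms are binary. The table lists our results for $\mathsf{MaxGenReachPromise}$ with arbitrarily many singletons. Running times omit a factor polynomial in $N$. The last two columns concern games with $k\le g(N)$.

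| Target size | Algorithm | Excluded running time | In P if | Not in P under ETH if |
|---|---|---|---|---|
| at most $2$ | $5^k$ | $2^{o(k)}$ (ETH) | $g=O(\log N)$ | $g/\log N\to\infty$ |
| at most $d$, for fixed $d\ge3$ | $2^{2^{\varepsilon k}}$ for each fixed $\varepsilon>0$, with a polynomial of degree $O(d/\varepsilon)$ | $2^{2^{o(k)}}$ (ETH) | $g=O(\log\log N)$ | $g/\log\log N\to\infty$ |
| arbitrary | $2^{(1+o(1))\beta(k)}$ | $(2-\varepsilon)^{\beta(k)}$ (SETH) | $g\le\theta+O(1)$ | $g-\theta\to\infty$ |

- For targets of arbitrary size, the problem is NP-complete already for $k\le\log N$ (Theorem 2). The price of optimising the pledge is the $k$-th Dedekind number. Our algorithm exceeds the bound of [1] for deciding the winner by this factor (Theorem 5), and under SETH the factor cannot be replaced by a smaller power of it (Theorem 2).
- The doubly exponential lower bound persists for targets of size at most three (Theorem 3). Both doubly exponential bounds hold on acyclic arenas. For every fixed size bound, we give an algorithm that matches the resulting threshold for polynomial time (Theorem 6).
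- Size two is the exception. Here the two results of [1] do combine, and logarithmically many large targets can be handled in polynomial time (Theorem 7). Under ETH, this is best possible (Theorem 4).

**Related Works.** The closest work is [1], together with its extended version [2], which also incorporates the results of Fijalkow and Horn [6]. These papers classify the promise problem by the size of the targets. It is in P for size one, NP-hard for size two and PSPACE-complete for size three. Their reductions spend one large target on each clause of a formula, so they can only give lower bounds that are singly exponential in $k$. To our knowledge, the promise problem has not been studied with the number of large targets as a parameter.

Kupferman and Shenwald [11] maximise the weight of the objectives satisfied in a play, without an advance commitment. Chatterjee et al. [3] give conditional quadratic lower bounds for coverage games with singleton targets. Neider [12] proves lower bounds on Adam's memory for targets of size two. The quantity $\beta(k)$ is known in this area as the exact worst-case memory requirement of Adam for $k$ targets [2, 6], and our first reduction uses the same antichain.

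Doubly exponential lower bounds for parameterised problems in NP were obtained by Cygan, Pilipczuk and Pilipczuk [5] and by Foucaud et al. [7]. The idea of encoding many objects by an antichain over a small set is central to [7]. Splitting the variables of a formula into blocks, as in our second reduction, is a standard device; see, for example, [13]. Our treatment of size two adapts to two-player games the classical fact that the models of a 2-CNF formula are closed under majority [14].

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. An *arena* $\mathcal A$ is a finite directed graph $(V,E)$ in which every vertex has a successor and is owned by Eve or by Adam. The owner of the current vertex chooses the next one, and a *play* is the resulting infinite path. Strategies may depend on the whole history. An arena is *acyclic* if its only cycles are self-loops at sinks.

Following [1], a *game* is a tuple $\mathcal G=(\mathcal A,s,\mathcal F,T)$. Here $s$ is the start vertex, $T\subseteq V$ is the set of singleton targets, and $\mathcal F=\{F_1,\dots,F_k\}$ is the family of large targets, with $|F_i|\ge2$. We put $m=|E|$, $n=|T|$ and $N=|V|+m+n+\sum_i|F_i|$. In running times, $n$ stands for $\max(n,1)$, and operations on subsets of $[k]$ take unit time.

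The *colours* of a vertex $v$ are $\mathrm{col}(v)=\{i\mid v\in F_i\}$. For a path $\rho$, $\mathrm{col}(\rho)$ is the union of the colours of its vertices.

A *pledge* is a pair $(U,X)$ with $U\subseteq[k]$ and $X\subseteq T$, and its size is $|U|+|X|$. Eve *wins* $(U,X)$ from $v$ if she has a strategy under which every play from $v$ visits all colours in $U$ and all vertices in $X$. Otherwise Adam has a strategy that prevents this, since such games are determined. A pledge is *feasible* if Eve wins it from $s$. We write $\mathrm{opt}(\mathcal G)$ for the largest size of a feasible pledge.

> **MaxGenReachPromise**: Given a game $\mathcal G$ and $\kappa\in\mathbb N$, is $\mathrm{opt}(\mathcal G)\ge\kappa$?

**Theorem 1** ([1, Theorems 4 and 10]).
1. *Feasibility of a given pledge can be decided in time $O(mn2^k)$.*
2. *$\mathsf{MaxGenReachPromise}$ is in P if $k=0$.*

The *attractor* $\mathrm{Attr}(Y)$ is the set of vertices from which Eve can force a visit to $Y$. It can be computed in time $O(m)$, and $Y\subseteq\mathrm{Attr}(Y')$ implies $\mathrm{Attr}(Y)\subseteq\mathrm{Attr}(Y')$. We abbreviate $\mathrm{Attr}(\{y\})$ to $\mathrm{Attr}(y)$ and write $x\preceq y$ if $x\in\mathrm{Attr}(y)$. This relation is a preorder. If Eve can force visits to both $x$ and $y$, then $x$ and $y$ are comparable: once one of them has been visited first, her strategy forces a visit to the other.

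ETH states that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. SETH states that, for every $\varepsilon>0$, there is a clause width for which SAT cannot be solved in time $O((2-\varepsilon)^\nu)$ [8, 9]. We use the following known consequences.

- Under ETH, there is $\delta>0$ such that Vertex Cover, and equivalently Independent Set, cannot be solved in time $O(2^{\delta u})$ on graphs with $u$ vertices [9].
- Under SETH, there is no $\varepsilon>0$ such that Hitting Set over a universe of $u$ elements can be solved in time $(2-\varepsilon)^u$ times a polynomial in the input size [4].

We also use $\beta(k)=\Theta(2^k/\sqrt k)$ and $\beta(k)\le\beta(k+1)\le2\beta(k)$. To *pad* a game is to add isolated vertices with self-loops. This increases $N$ and leaves the feasible pledges unchanged.

## 3 Lower Bounds for Pledging

### 3.1 Target Sets of Arbitrary Size

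We begin with a reduction from Hitting Set. An instance consists of a universe $[u]$, a nonempty family of nonempty hyperedges $e\subseteq[u]$, and a budget $1\le q\le u$. It asks whether some set of at most $q$ elements meets every hyperedge.

Let $k\ge4$ satisfy $\beta(k)\ge u$, and put $r=\lfloor k/2\rfloor$. Choose distinct $r$-element sets $S_1,\dots,S_u\subseteq[k]$. The game has three stages, and vertices are uncoloured unless stated otherwise.

1. Adam moves from $s$ to a vertex $e$, one for each hyperedge. Eve moves from $e$ to a vertex $w_j$ with $j\in e$. The vertex $w_j$ has the colours $[k]\setminus S_j$ and leads to $c_1$.
2. For $1\le i\le q$, Eve moves from $c_i$ to a vertex $t_{i,j}$ with $j\in[u]$. Adam moves from $t_{i,j}$ to a vertex $y_{i,a}$ with $a\in S_j$.
3. For $q<i<q+r$, Eve moves from $c_i$ to a vertex $y_{i,a}$ with $a\in[k]$. The vertex $c_{q+r}$ is a sink.

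For $1\le i<q+r$ and $a\in[k]$, the vertex $y_{i,a}$ has the single colour $a$ and leads to $c_{i+1}$. The large target $F_a$ consists of all vertices of colour $a$, and the singleton targets are the vertices $t_{i,j}$. The arena is acyclic and has polynomial size.

**Lemma 1.** *The instance has a hitting set of size at most $q$ if and only if $\mathrm{opt}(\mathcal G)\ge q+k$.*

*Proof.* Let $\{j_1,\dots,j_q\}$ be a hitting set, listed with repetitions if necessary. Eve pledges all colours and the vertices $t_{1,j_1},\dots,t_{q,j_q}$. When Adam selects $e$, she moves to some $w_{j_i}$ with $j_i\in e$, after which exactly the $r$ colours in $S_{j_i}$ are missing. She then visits her pledged singletons. At $t_{i,j_i}$, Adam has to visit a colour in $S_{j_i}$. At most $r-1$ colours are therefore missing after the second stage, and Eve collects them in the third.

Conversely, consider a feasible pledge of size at least $q+k$. A play visits exactly one vertex $t_{i,j}$ for each $i$. The pledge thus consists of all colours and of vertices $t_{1,j_1},\dots,t_{q,j_q}$.

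Suppose that a hyperedge $e$ contains none of $j_1,\dots,j_q$. Adam moves to $e$, and Eve moves to some $w_j$ with $j\notin\{j_1,\dots,j_q\}$. In round $i$ of the second stage she has to move to $t_{i,j_i}$. The sets $S_{j_i}$ and $S_j$ are distinct and have equal size, so Adam can answer with a colour in $S_{j_i}\setminus S_j$. All $r$ colours in $S_j$ are then still missing after the second stage, and the third stage supplies only $r-1$ colours. This contradicts feasibility. ∎

**Example 1.** Take the hyperedges $\{1,2\}$ and $\{2,3\}$ with $q=1$ and $k=4$. Let $S_1=\{1,2\}$, $S_2=\{1,3\}$ and $S_3=\{2,3\}$. Eve can pledge $t_{1,2}$ together with all colours. She moves to $w_2$, receives colour $1$ or $3$ from Adam, and collects the other one herself. She cannot pledge $t_{1,1}$ together with all colours. Adam would select the hyperedge $\{2,3\}$ and answer $w_2$ with colour $2$ and $w_3$ with colour $1$.

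**Theorem 2.** *The following hold for $\mathsf{MaxGenReachPromise}$, even on acyclic arenas.*
1. *The problem is NP-complete on games with $k\le\log N$.*
2. *Under SETH, it cannot be solved in time $(2-\varepsilon)^{\beta(k)}N^{O(1)}$ for any $0<\varepsilon<1$.*
3. *Under ETH, it is not in P on games with $k\le g(N)$ if $g(N)-\theta(N)\to\infty$.*

*Proof.* (1) For membership in NP, guess a pledge and apply Theorem 1. For hardness, apply Lemma 1 to Vertex Cover, using the least $k\ge4$ with $\beta(k)\ge u$. Then
$$k=\log u+\tfrac12\log\log u+O(1),$$
so padding the game to size at least $2^k$ takes polynomial time.

(2) Suppose that such an algorithm exists, and take a Hitting Set instance with $u\ge6$ elements. This time, let $k$ be the largest number with $\beta(k)\le u$, so that $\beta(k)>u/2$. Set aside $\beta(k)$ elements, and try all ways of including or excluding the other elements. Each branch is either trivial or an instance over $\beta(k)$ elements, which we solve using Lemma 1. Up to a polynomial factor, the total time is
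$$2^{u-\beta(k)}(2-\varepsilon)^{\beta(k)}\le\Bigl(2\sqrt{1-\varepsilon/2}\Bigr)^{u}.$$
This contradicts SETH.

(3) Suppose that these games can be solved in time $O(N^c)$, and fix $\delta>0$. Apply the reduction from part (1) to a graph with $u$ vertices, where $u$ is large, and pad the game to size $N=\Theta(2^{\delta u})$. Then $\theta(N)\ge k-O(1)$, where the constant depends on $\delta$. Hence $k\le g(N)$ for large $u$, and Vertex Cover can be solved in time $O(2^{c\delta u})$. Since $\delta$ was arbitrary, this contradicts ETH. ∎

### 3.2 Target Sets of Size Three

In the previous reduction, every colour occurs in every round. With targets of bounded size, different rounds need different colours, and we have to compare the rounds afterwards. A single final stage does this for all rounds at once.

**Theorem 3.** *Assume ETH, and consider acyclic games in which every target has size at most three.*
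1. *$\mathsf{MaxGenReachPromise}$ cannot be solved in time $2^{2^{o(k)}}N^{O(1)}$ on these games.*
2. *It is not in P on those with $k\le g(N)$ if $g(N)/\log\log N\to\infty$.*

*Proof.* Fix an integer $C\ge1$. Let $\varphi$ be a 3-CNF formula with $\nu$ variables and no repeated clauses. Identify its clauses with distinct words in $\{0,1\}^h$, where $1\le h=O(\log\nu)$. Split the variables into $C$ blocks of size at most $\lceil\nu/C\rceil$.

An assignment to one block *satisfies* a clause if it makes one of its literals true. We may assume that no such assignment satisfies all clauses. Otherwise $\varphi$ is satisfiable, and we notice this while building the game.

The arena has three stages.

1. For $i\in[h]$, Adam moves from $a_i$ to $p_{i,0}$ or $p_{i,1}$, both of which lead to $a_{i+1}$. Here $a_1=s$ and $a_{h+1}=c_1$.
2. For $\gamma\in[C]$, Eve moves from $c_\gamma$ to a vertex $t_{\gamma,\alpha}$, where $\alpha$ is an assignment to block $\gamma$. Adam moves on to a vertex $e_{\gamma,y}$, where $y$ is a clause that $\alpha$ does not satisfy. Eve then chooses $i\in[h]$ and moves to $q_{\gamma,i,y_i}$. Every vertex $q_{\gamma,i,b}$ leads to $c_{\gamma+1}$, and $c_{C+1}=\ell_0$.
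3. Put $J=2Ch$. Eve owns the vertices $\ell_0,\dots,\ell_{J-1}$ and $r_2,\dots,r_{J+1}$. There are paths $\ell_0\to\dots\to\ell_{J-1}$ and $r_2\to\dots\to r_{J+1}$, and an edge $\ell_{j-1}\to r_{j+1}$ for each $j\in[J]$. The vertex $r_{J+1}$ is a sink.

The singleton targets are the vertices $t_{\gamma,\alpha}$. Number the triples $(\gamma,i,b)\in[C]\times[h]\times\{0,1\}$ from $1$ to $J$. The triple with number $j$ contributes the two large targets
$$\{p_{i,b},\ell_j,r_j\}\qquad\text{and}\qquad\{q_{\gamma,i,b},\ell_j,r_j\},$$
from which we omit the nonexistent vertices $r_1$ and $\ell_J$. Thus $k=4Ch$.

In the third stage, Eve effectively chooses one number $j$. She visits neither $\ell_j$ nor $r_j$, and she visits $\ell_{j'}$ or $r_{j'}$ for every other $j'\in[J]$. She can therefore complete all large targets exactly if both $p_{i,b}$ and $q_{\gamma,i,b}$ have been visited for some triple $(\gamma,i,b)$.

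Let $z\in\{0,1\}^h$ be the word for which the first stage *avoids* $p_{1,z_1},\dots,p_{h,z_h}$. Let $y^\gamma$ be the clause that Adam chooses in block $\gamma$. The condition above then reads:

$(*)$ In some block $\gamma$, Eve chooses a position at which $y^\gamma$ and $z$ differ.

We claim that $\mathrm{opt}(\mathcal G)\ge C+k$ if and only if $\varphi$ is satisfiable. A play visits one singleton target per block. A feasible pledge of this size must therefore consist of all large targets and of vertices $t_{1,\alpha_1},\dots,t_{C,\alpha_C}$, and Eve has to move to each of these vertices.

Suppose that $\alpha_1,\dots,\alpha_C$ together satisfy $\varphi$. Then Adam cannot choose $y^\gamma=z$ in all blocks, since $z$ would be a clause that no $\alpha_\gamma$ satisfies. Eve achieves $(*)$ by choosing a differing position whenever there is one, so the pledge is feasible. If instead they leave some clause unsatisfied, Adam takes this clause as $z$ and as every $y^\gamma$. Then $(*)$ fails. This proves the claim.

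For fixed $C$, we have $k=O(\log\nu)$ and $2^{\nu/C}\le N\le2^{\nu/C}\nu^{O(1)}$. The game can be constructed in time $2^{\nu/C}\nu^{O(1)}$.

For part (1), an algorithm with running time $2^{2^{o(k)}}N^c$, where $c\ge1$, would decide $\varphi$ in time $2^{c\nu/C+o(\nu)}$. For part (2), we have $\log\log N\ge\log\nu-\log C$, so $k\le g(N)$ for large $\nu$. An $O(N^c)$ algorithm would then give the same time bound. In both cases $c$ is independent of $C$, so a large $C$ contradicts ETH. ∎

### 3.3 Target Sets of Size Two

For size two, a singly exponential lower bound can already be extracted from the MAX-2-SAT reduction of [1]. We give a direct reduction that also yields inapproximability.

**Theorem 4.** *Consider games with $T=\emptyset$ in which every target has size two.*
1. *Under ETH, $\mathsf{MaxGenReachPromise}$ cannot be solved in time $2^{o(k)}N^{O(1)}$ on these games. It is also not in P on those with $k\le g(N)$ if $g(N)/\log N\to\infty$.*
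2. *For every $\varepsilon>0$, approximating $\mathrm{opt}(\mathcal G)$ within a factor of $k^{1-\varepsilon}$ is NP-hard.*

*Proof.* Take a graph with vertex set $[k]$ and at least one edge. Adam moves from $s$ to a vertex $e$, one for each edge of the graph. From $e$, Eve moves either to a vertex $a_i$ with $i\notin e$, which leads back to $s$, or to a sink $b_i$ with $i\in[k]$. Let $F_i=\{a_i,b_i\}$.

If $U$ contains an edge $e$, Adam always moves to $e$. Eve then visits at most one of its two colours. If $U$ is independent and at least two colours of $U$ are missing, then one of the missing colours lies outside the edge chosen by Adam, and Eve visits it. She visits the last missing colour at a sink. Hence the feasible pledges are exactly the independent sets.

The first claim of part (1) follows from the lower bound for Independent Set. For the second, fix $\delta>0$ and pad the game to size $N=\Theta(2^{\delta k})$. Then $k\le g(N)$ for large $k$, and we conclude as in Theorem 2(3). Part (2) holds because approximating Independent Set within $k^{1-\varepsilon}$ on graphs with $k$ vertices is NP-hard [15]. ∎

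## 4 Computing Optimal Pledges

All three upper bounds come from one dynamic programme. They differ in how we bound the number of its states.

### 4.1 Target Sets of Arbitrary Size

Fix a linear order $<$ on $T$ such that $x<y$ whenever $x\preceq y$ and $y\not\preceq x$. A *chain* is a nonempty set $\{t_1<\dots<t_q\}\subseteq T$ with $t_1\preceq\dots\preceq t_q$. The singletons of a feasible pledge are pairwise comparable, so they form a chain or the empty set.

For a vertex $v$ and a set $X\subseteq T$, put
$$P(v,X)=\{U\subseteq[k]\mid \text{Eve wins }(U,X)\text{ from }v\}.$$
This family is closed under subsets. The *profile* of a chain $X$ with least element $t$ is $P(X)=P(t,X)$.

For $D\subseteq2^{[k]}$, let $\mathrm{Pre}_{v,t}(D)$ be the family of all $U$ for which Eve has a strategy from $v$ with the following property: every play has a prefix $\rho$ that ends in $t$ and satisfies $U\setminus\mathrm{col}(\rho)\in D$. We call the shortest such prefixes the *forced paths* of the strategy.

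These families can be computed in the product arena also used in [1, 6]. Its vertices are the pairs $(v,U)$, and every edge $v\to v'$ gives edges $(v,U)\to(v',U\setminus\mathrm{col}(v'))$. We have $U\in\mathrm{Pre}_{v,t}(D)$ exactly if $(v,U\setminus\mathrm{col}(v))$ lies in the attractor of $\{t\}\times D$. One attractor computation therefore yields $\mathrm{Pre}_{v,t}(D)$ for all $v$ in time $O(m2^k)$. Similarly, the attractor of $V\times\{\emptyset\}$ yields all families $P(v,\emptyset)$.

**Lemma 2.** *Let $X$ be a chain with least element $t$. Then $P(v,X)=\mathrm{Pre}_{v,t}(P(X))$ for every vertex $v$. In particular, if $t'\in T$ satisfies $t'<t$ and $t'\preceq t$, then $P(X\cup\{t'\})=\mathrm{Pre}_{t',t}(P(X))$.*

*Proof.* If $U\in\mathrm{Pre}_{v,t}(P(X))$, Eve forces a path $\rho$ to $t$ and then wins $(U\setminus\mathrm{col}(\rho),X)$ from $t$.

Conversely, let $\sigma$ win $(U,X)$ from $v$. Let $\rho$ be the prefix of a play consistent with $\sigma$ up to its first visit to $t$. Every $x\in X$ on $\rho$ satisfies $x\preceq t$, because $\sigma$ forces a visit to $t$ from that point. It also satisfies $t\preceq x$, because $X$ is a chain.

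Starting from $t$, Eve can therefore visit all these vertices $x$ and return to $t$. She then continues as $\sigma$ does after $\rho$. This wins $(U\setminus\mathrm{col}(\rho),X)$ from $t$, so $U\setminus\mathrm{col}(\rho)\in P(X)$.

The last statement follows from $P(t',X\cup\{t'\})=P(t',X)$. ∎

**Lemma 3.** *If the chains of $\mathcal G$ have at most $R\ge1$ distinct profiles, then $\mathrm{opt}(\mathcal G)$ can be computed in time $O(R\cdot mn2^k)$.*

*Proof.* For each pair $(t,D)$ that occurs, we store the largest size of a chain with least element $t$ and profile $D$. Initially, each pair $(t,P(t,\emptyset))$ has value $1$, and we record the candidates $|U|$ for all $U\in P(s,\emptyset)$.

We process the vertices $t\in T$ in decreasing order. For each entry $(t,D)$ with value $q$, we compute all families $\mathrm{Pre}_{v,t}(D)$ and take two steps.

1. For each $t'<t$ with $t'\preceq t$, raise the value of $(t',\mathrm{Pre}_{t',t}(D))$ to at least $q+1$, creating the entry if necessary.
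2. For each $U\in\mathrm{Pre}_{s,t}(D)$, record the candidate $q+|U|$.

By Lemma 2 and induction, the values are correct when they are processed, and the largest candidate is $\mathrm{opt}(\mathcal G)$. There are at most $nR$ entries. If profiles are stored as bit strings in a trie, each entry costs time $O(m2^k)$. ∎

The *Dedekind number* $M(k)$ counts the subfamilies of $2^{[k]}$ that are closed under subsets. Kleitman [10] proved that $\log M(k)=(1+o(1))\beta(k)$.

**Theorem 5.** *$\mathsf{MaxGenReachPromise}$ can be solved in time*
$$O(M(k)\cdot mn2^k)\le2^{(1+o(1))\beta(k)}N^{O(1)}.$$
*It is in P on games with $k\le\theta(N)+O(1)$.*

*Proof.* Apply Lemma 3 with $R=M(k)$. If $k\le\theta(N)+O(1)$, then $\beta(k)=O(\log N)$, because $\beta$ is nondecreasing and $\beta(k)=\Theta(2^k/\sqrt k)$. ∎

### 4.2 Target Sets of Bounded Size

Let $L=\bigcup_iF_i$ and $\lambda=|L|$. If $\lambda$ is small, the profile changes only a few times along a chain. We show that these changes have short descriptions once a few members of the chain are known.

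**Lemma 4.** *Let $\lambda\ge1$. For every integer $w\ge1$, the number of distinct profiles of chains is at most*
$$(n+1)^{2\lambda/w+2}\cdot2^{O(\lambda(\lambda+2^w))}.$$

*Proof.* Take a chain $t_1<\dots<t_q$, and put
$$A_j=\mathrm{Attr}(t_j),\qquad B_j=L\cap A_j,\qquad D_j=P(\{t_j,\dots,t_q\}).$$
The sets $A_j$ and $B_j$ are nondecreasing in $j$. We have $D_q=P(t_q,\emptyset)$, and $D_j=\mathrm{Pre}_{t_j,t_{j+1}}(D_{j+1})$ for $j<q$. For $j<q$, also put
$$\Phi_j=\{Y\subseteq B_{j+1}\mid t_j\in\mathrm{Attr}(Y)\}.$$

*Step 1: in a fixed game, $D_j$ is determined by $D_{j+1}$, $B_{j+1}$ and $\Phi_j$.* Write $t=t_{j+1}$, $D=D_{j+1}$ and $B=B_{j+1}$. For $U\subseteq[k]$, let
$$Y_U=\{x\in B\mid \mathrm{col}(x)\cap U\ne\emptyset\ \text{ and }\ U\setminus\mathrm{col}(x)\in\mathrm{Pre}_{x,t}(D)\}.$$
For every $v\in\mathrm{Attr}(t)$, we have
$$U\in\mathrm{Pre}_{v,t}(D)\iff U\in D\ \text{ or }\ v\in\mathrm{Attr}(Y_U).\tag{1}$$

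For the direction from right to left, Eve moves to $t$ either directly or through $Y_U$. This suffices because $D$ is closed under subsets. For the other direction, suppose that $U\notin D$. Then every forced path contains a colour of $U$. Let $x$ be its first vertex with such a colour. From $x$, the strategy still forces a visit to $t$ at which the missing colours of $U$ form a member of $D$. Hence $x\in Y_U$, which proves (1).

Apply (1) to the vertices $x\in B$ in the definition of $Y_U$. By induction on $|U|$, the sets $Y_U$ are determined by $D$ and $B$. Applying (1) to $t_j$ now gives
$$D_j=D\cup\{U\mid Y_U\in\Phi_j\}.$$

*Step 2: there are few changes.* Call $j<q$ *active* if $D_j\ne D_{j+1}$. For an active $j$, Step 1 gives $\Phi_j\ne\emptyset$, and hence $t_j\in\mathrm{Attr}(B_{j+1})$. We also have $A_j\subsetneq A_{j+1}$. Otherwise Eve could move from either of $t_j$ and $t_{j+1}$ to the other, which would give $D_j=D_{j+1}$.

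Let $i<j$ be active. If $B_{j+1}=B_i$, then $t_j\in\mathrm{Attr}(B_i)\subseteq A_i$. This gives $A_j\subseteq A_i\subsetneq A_{i+1}\subseteq A_j$, which is impossible. Thus $B_i\subsetneq B_{j+1}$.

Consequently, the sets $B_i$ grow strictly along the first, third, fifth and further odd-numbered active indices. There are at most $2\lambda+2$ active indices.

*Step 3: the changes have short descriptions.* The *level* of an index $j$ is $\lfloor|B_j|/w\rfloor$. Call $j$ a *checkpoint* if it is the first or the last index of its level. We write down the list of the vertices $t_j$ at all checkpoints. It ends with $t_q$ and has length at most $2\lambda/w+2$.

For each active $j$, in order, we then write a record consisting of $B_{j+1}$ and the following information.

- If $j$ is a checkpoint, we give the position of $t_j$ in the list. This determines $\Phi_j$.
- Otherwise, let $i$ be the first index of the level of $j$. The index $j+1$ has the same level, so $|B_{j+1}\setminus B_i|<w$. We give the position of $t_i$ in the list, together with
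$$\Psi_j=\{Z\subseteq B_{j+1}\setminus B_i\mid t_j\in\mathrm{Attr}(Z\cup\{t_i\})\}.$$

The second kind of record also determines $\Phi_j$, because for all $Y\subseteq B_{j+1}$,
$$t_j\in\mathrm{Attr}(Y)\iff t_i\in\mathrm{Attr}(Y)\ \text{ and }\ Y\setminus B_i\in\Psi_j .$$
Indeed, the direction from left to right follows from $t_i\preceq t_j$ and $B_i\subseteq\mathrm{Attr}(t_i)$. For the other direction, note that $(Y\setminus B_i)\cup\{t_i\}\subseteq\mathrm{Attr}(Y)$.

The list determines $D_q$. By Step 1, the records then determine $D_1$. There are at most $(n+1)^{2\lambda/w+2}$ lists. There are at most $2\lambda+2$ records, and each takes one of at most $2^\lambda(2\lambda+2)(1+2^{2^w})$ values. Multiplying these bounds proves the lemma. ∎

**Theorem 6.** *Fix $d\ge2$ and $\varepsilon>0$. On games whose targets have size at most $d$, $\mathsf{MaxGenReachPromise}$ can be solved in time $O\bigl(2^{2^{\varepsilon k}}N^{4d/\varepsilon+4}\bigr)$. It is in P on such games with $k=O(\log\log N)$.*

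*Proof.* For $k=0$ there is at most one profile, so assume $k\ge1$. We have $\lambda\le dk$. Choose $w=\lceil\varepsilon k/2\rceil$, so that $2\lambda/w\le4d/\varepsilon$. For fixed $d$ and $\varepsilon$,
$$2^k\cdot2^{O(\lambda(\lambda+2^w))}=O\bigl(2^{2^{\varepsilon k}}\bigr).$$
Lemmas 3 and 4 now give the running time. If $k\le c\log\log N$, take $\varepsilon=1/c$, so that $2^{2^{\varepsilon k}}\le N$. ∎

The degree of the polynomial grows as $\varepsilon$ decreases. By the reduction in Theorem 3, this is unavoidable for $d\ge3$ under ETH.

### 4.3 Target Sets of Size Two

For targets of size two, only singly exponentially many profiles matter. We derive this from a majority property of strategies, which holds in every arena.

**Lemma 5.** *Let $t$ be a vertex, let $\sigma_1,\sigma_2,\sigma_3$ be strategies of Eve, and let $\tau$ be a strategy of Adam. Let $Z$ be the set of vertices that occur on paths from $t$ consistent with $\tau$. Then there are a finite path $\eta$ from $t$ consistent with $\tau$, and plays $\pi_1,\pi_2,\pi_3$ from $t$, such that*
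1. *each $\pi_i$ is consistent with $\sigma_i$ and stays in $Z$, and*
2. *every vertex that lies on two of the plays also lies on $\eta$.*

*Proof.* A *configuration* consists of a finite path $\eta$ from $t$ consistent with $\tau$, and paths $\rho_1,\rho_2,\rho_3$ from $t$, subject to three conditions.

- Each $\rho_i$ is consistent with $\sigma_i$ and stays in $Z$.
- Two of the $\rho_i$ are finite and end in the last vertex of $\eta$. The third is infinite.
- Every vertex that lies on two of the $\rho_i$ also lies on $\eta$.

Configurations exist: take $\eta=\rho_1=\rho_2=t$, and let $\rho_3$ be the play of $\sigma_3$ against $\tau$. Choose a configuration in which $\eta$ has as many distinct vertices as possible. By symmetry, assume that $\rho_3$ is the infinite path.

For $i=1,2$, continue from the last vertex of $\eta$, with Eve playing as $\sigma_i$ does after $\rho_i$ and Adam playing as $\tau$ does after $\eta$. This gives an infinite sequence $\alpha_i$ such that $\rho_i\alpha_i$ is consistent with $\sigma_i$ and $\eta\alpha_i$ is consistent with $\tau$. In particular, $\alpha_i$ stays in $Z$. Put $\pi_1=\rho_1\alpha_1$, $\pi_2=\rho_2\alpha_2$ and $\pi_3=\rho_3$.

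Call a vertex *new* if it is not on $\eta$. Suppose that some new vertex lies on two of the plays. No new vertex lies on two of the $\rho_i$, so one of the three cases below applies. We write $\xi[x]$ for the prefix of a sequence $\xi$ up to the first occurrence of $x$.

In each case, after exchanging the indices $1$ and $2$ if necessary, we find a new vertex $x$ on $\alpha_1$. We then build a configuration with $\eta'=\eta\,\alpha_1[x]$ and $\rho_1'=\rho_1\alpha_1[x]$, which contradicts the choice of $\eta$. The first two conditions will be evident. Since $\alpha_1[x]$ is part of $\eta'$, the third follows once no new vertex other than $x$ lies on two of $\rho_1,\rho_2',\rho_3'$.

*(a) A new vertex lies on $\alpha_1$ and $\rho_2$, or on $\alpha_2$ and $\rho_1$.* Say that $x$ lies on $\alpha_1$ and $\rho_2$. Take $\rho_2'=\rho_2[x]$ and $\rho_3'=\rho_3$. The required property is inherited from the old configuration.

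*(b) Case (a) does not apply, and a new vertex lies on $\rho_3$ and on $\alpha_1$ or $\alpha_2$.* Let $x$ be the first such vertex on $\rho_3$, and say that it lies on $\alpha_1$. Take $\rho_2'=\rho_2\alpha_2$ and $\rho_3'=\rho_3[x]$. We only have to consider new vertices on $\alpha_2$. None of them lies on $\rho_1$, because (a) does not apply. By the choice of $x$, none other than $x$ lies on $\rho_3[x]$.

*(c) Neither case applies, and a new vertex $x$ lies on $\alpha_1$ and $\alpha_2$.* Take $\rho_2'=\rho_2\alpha_2[x]$ and $\rho_3'=\rho_3$. No new vertex on $\alpha_2$ lies on $\rho_1$ or $\rho_3$, because (a) and (b) do not apply.

Hence no new vertex lies on two of the plays. ∎

Call a target *light for $t$* if at most one of its vertices lies outside $\mathrm{Attr}(t)$. Every singleton is light. A family of targets is *losing from $t$* if Eve cannot force visits to all its members from $t$.

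**Lemma 6.** *Every family of targets of size at most two that is losing from $t$ has a losing subfamily in which at most two members are light for $t$.*

*Proof.* Let $\mathcal H$ be a minimal losing subfamily, and suppose that it has three light members $H_1,H_2,H_3$. Let $\tau$ be a winning strategy of Adam for $\mathcal H$, and let $\sigma_i$ be a winning strategy of Eve for $\mathcal H\setminus\{H_i\}$. Define $Z$ as in Lemma 5.

No member of $\mathcal H$ has a vertex in $Z\cap\mathrm{Attr}(t)$. Otherwise, playing against $\tau$, Eve could reach this vertex and return to $t$. By minimality, she could then visit all other members, contrary to the choice of $\tau$. Each light member therefore has at most one vertex in $Z$.

Apply Lemma 5. The two plays $\pi_j$ with $j\ne i$ both visit $H_i$ and stay in $Z$, so they visit the same vertex of $H_i$. Every other member of $\mathcal H$ is visited by all three plays and has at most two vertices, so two of the plays visit the same vertex of it. Thus $\eta$ visits every member of $\mathcal H$. Since $\eta$ is consistent with $\tau$, this is a contradiction. ∎

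**Theorem 7.** *On games whose targets have size at most two, $\mathsf{MaxGenReachPromise}$ can be solved in time $O(mn5^k)$. It is in P on such games with $k=O(\log N)$.*

*Proof.* We try every set $K\subseteq[k]$ as the set of pledged colours, and ignore all other colours. For $t\in T$, let
$$K_t=\{i\in K\mid F_i\cap\mathrm{Attr}(t)=\emptyset\}.$$
These are the indices in $K$ whose targets are not light for $t$. The *trimmed profile* of a chain $X$ with least element $t$ is
$$P^K(X)=\{U\in P(X)\mid K_t\subseteq U\subseteq K\}.$$

We first show that trimmed profiles suffice for the dynamic programme. A forced path to $t$ stays in $\mathrm{Attr}(t)$, so it contains no colour of $K_t$. For $K_t\subseteq U\subseteq K$ and every vertex $v$, this gives
$$U\in\mathrm{Pre}_{v,t}(P(X))\iff U\in\mathrm{Pre}_{v,t}(P^K(X)).$$
Moreover, $t'\preceq t$ implies $K_t\subseteq K_{t'}$. Lemma 2 therefore yields
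$$P^K(X\cup\{t'\})=\{U\in\mathrm{Pre}_{t',t}(P^K(X))\mid K_{t'}\subseteq U\subseteq K\}$$
for $t'<t$ with $t'\preceq t$. It also shows that $(K,X)$ is feasible exactly if $K\in\mathrm{Pre}_{s,t}(P^K(X))$. We can thus run the algorithm of Lemma 3 on trimmed profiles, recording only candidates with colour set $K$. Each entry costs time $O(m2^{|K|})$.

It remains to count the entries for a fixed $t$. Suppose that $P^K(X)\ne\emptyset$, so that $K_t\in P(X)$. Let
$$I(X)=\{i\in K\setminus K_t\mid K_t\cup\{i\}\in P(X)\}.$$
We claim that, for $K_t\subseteq U\subseteq K$,
$$U\in P(X)\iff U\in P(t,\emptyset)\ \text{ and }\ U\setminus K_t\subseteq I(X).$$

The direction from left to right holds because dropping targets can only help Eve. Suppose now that the right-hand side holds and that Eve loses $(U,X)$ from $t$. By Lemma 6, there is a losing subfamily with at most two light members. It must contain a singleton, because $U\in P(t,\emptyset)$. It thus contains at most one large target with an index outside $K_t$. It is therefore contained in $(K_t,X)$, or in $(K_t\cup\{i\},X)$ for some $i\in I(X)$. Eve wins each of these pledges from $t$, a contradiction.

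For fixed $K$ and $t$, a nonempty trimmed profile is hence determined by $I(X)\subseteq K$. There are at most $2^{|K|}+1$ entries for each $t$, and the total time is
$$\sum_{K\subseteq[k]}O\bigl(n\,2^{|K|}\cdot m\,2^{|K|}\bigr)=O(mn5^k).\qquad∎$$

## 5 Discussion

We have determined, under ETH and SETH, how far the polynomial-time algorithm for pledging singletons extends to games that also contain large targets. Checking one pledge costs a factor of $2^k$. Finding the best pledge costs a doubly exponential factor, even though there are only $2^k$ choices of large targets. The logarithmic allowance that Bose et al. established for deciding the winner survives for targets of size two. From size three onwards, it drops to a doubly logarithmic one.

Bounded and unbounded target sizes also differ in a second way. Taking $w=1$ in Lemma 4 gives the running time $N^{O(dk+1)}2^{O(d^2k^2)}$ for targets of size at most $d$. For fixed $d$ and $k=O(\log N)$, this is quasi-polynomial. The NP-hardness in Theorem 2(1) therefore requires targets of unbounded size, unless all problems in NP have quasi-polynomial algorithms.

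Two quantitative questions remain. For targets of size two, we do not know the optimal base of the exponential, which under ETH is greater than $1$ and at most $5$. For each fixed size $d\ge3$, we have not determined the exact trade-off between the constant $\varepsilon$ in $2^{2^{\varepsilon k}}$ and the degree of the accompanying polynomial.
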